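\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[The convex hull of a squared difference with indicators]
{A short proof of the convex hull description of a squared difference with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Atamt\"urk and G\'omez described the convex hull of the epigraph of $(y_1-y_2)^2$ over $0\le y\le x$, $x\in\{0,1\}^2$, a building block for quadratic optimization with M-matrices and indicator variables. Their proof projects two nested disjunctive formulations by solving parametric convex programs in closed form. We prove the same theorem using one family of linear inequalities, checked by substitution, and two explicit convex combinations. No auxiliary convex hull, differentiation or optimality conditions are needed. The argument also covers the unbounded relaxation, and extends from the square to any convex function of $y_1-y_2$.
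\end{abstract}

\maketitle


\section{Introduction}

Let $Q$ be an M-matrix, that is, a positive semidefinite matrix with no positive entry off the diagonal, and consider the problem
\[
\min\big\{a'x+b'y+y'Qy \ :\ 0\le y\le x,\ x\in\{0,1\}^n\big\},
\]
possibly with side constraints. Up to a separable part, $y'Qy$ is a nonnegative combination of the terms $(y_i-y_j)^2$. One can therefore strengthen the continuous relaxation term by term, using the convex hull of
\[
X=\big\{(x,y,t)\in\{0,1\}^2\times\R^2\times\R \ :\ (y_1-y_2)^2\le t,\ 0\le y\le x\big\}.
\]
The main theorem of Atamt\"urk and G\'omez \cite[Theorem 2]{AG} is a closed-form description of $\conv(X)$ in the original variables. The purpose of this paper is to give a short and elementary proof of it.

Several related sets have been convexified. For one continuous variable and one indicator, the hull is given by the perspective function \cite{FG,GL}. For two of each, disjunctive programming \cite{CS} yields extended formulations \cite{FGH}, and the difficulty lies in removing the additional variables. When $y$ has no upper bounds, explicit descriptions are known for all bivariate convex quadratics \cite{AGH,HGA} and for the lifted set that records $yy'$ \cite{DK}, and extended formulations are known for convex functions of a linear form \cite{HG,SK}. These results do not account for the bounds $y\le x$, which produce two of the four pieces in the description of $\conv(X)$.

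With the bounds present, Anstreicher and Burer \cite{AB} give a semidefinite extended formulation for the hull of the points $(y,yy',xx')$, and Zhang, Ouyang and Yang \cite{ZOY} classify the extreme valid inequalities in the variables $(x,y,yy')$. Both results apply to every quadratic in $y$, but they require long analyses, and a further projection is needed to reach a formula for $\conv(X)$. We know of no earlier proof of that formula other than the one in \cite{AG}.

Our contributions are ($i$) a self-contained proof of the description of $\conv(X)$ that rests on three algebraic identities, \eqref{eq:slack}, \eqref{eq:comb1} and \eqref{eq:comb2} below; and ($ii$) an extension, by the same argument, to arbitrary convex functions of $y_1-y_2$.

\vskip 1mm
\noindent\textit{Outline.}
Section~\ref{sec:prelim} recalls the original proof and the ideas that we borrow. Section~\ref{sec:bounded} contains the new proof and uses nothing from Section~\ref{sec:prelim}. Section~\ref{sec:ext} treats the unbounded relaxation and general convex functions, and Section~\ref{sec:concl} concludes.

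\vskip 1mm
\noindent\textit{Notation.}
Points are written as $(x,y,t)=(x_1,x_2,y_1,y_2,t)$. As in \cite{AG}, we set $0/0=0$, and $c/0=\infty$ for $c>0$. The convex hull and the closure are denoted by $\conv$ and $\cl$, and
\[
D=\big\{(x,y)\in\R^2\times\R^2 : 0\le y_i\le x_i\le 1,\ i=1,2\big\}.
\]

\section{Preliminaries}
\label{sec:prelim}

\subsection{The previous proof}

The proof in \cite[Section 4]{AG} convexifies one indicator at a time. It first finds the hull of the restriction $x_2=1$ by solving a parametric problem in one variable, which results in a function with three pieces. That function then enters the objective of a parametric problem in two variables, which is solved by a monotonicity lemma followed by three lemmas on its KKT points. The proof below replaces both stages.

\subsection{Perspective cuts and nested supports}

We use two known ideas. The first is to replace a ratio $u^2/v$ by its tangent planes $2\alpha u-\alpha^2v$, the perspective cuts of Frangioni and Gentile \cite{FG}. Our inequalities \eqref{eq:cut} arise in this way from the formula of Atamt\"urk and G\'omez, who already use such tangent planes as cuts. They obtain the subfamily $\alpha=\beta$ from the unbounded relaxation, and deduce validity in general from their theorem. We reverse this order: validity is checked directly, and the theorem is deduced from it.

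The second idea is to write a fractional $x$ as a convex combination of binary vectors with nested supports, so that $(1,1)$ receives weight $\min\{x_1,x_2\}$. These are the weights of the Lov\'asz extension \cite{L}. They are known to be optimal for the binary restriction $y=x$, and they turn out to be optimal on all of $D$.

\section{The bounded set $X$}
\label{sec:bounded}

Define the regions
\begin{align*}
D_1&=\big\{(x,y)\in D : x_2\le y_1,\ \ x_2(x_1-y_1)\le y_2(x_1-x_2)\big\},\\
D_2&=\big\{(x,y)\in D : x_1\le y_2,\ \ x_1(x_2-y_2)\le y_1(x_2-x_1)\big\}.
\end{align*}
Let $f(x,y)=(y_1-y_2)^2/x_1$ if $y_1\ge y_2$, and $f(x,y)=(y_1-y_2)^2/x_2$ if $y_1\le y_2$. For $(x,y)\in D$ let
\[
g(x,y)=\begin{cases}
\dfrac{(y_1-x_2)^2}{x_1-x_2}+\dfrac{(x_2-y_2)^2}{x_2}&\text{if }(x,y)\in D_1,\\[3mm]
\dfrac{(y_2-x_1)^2}{x_2-x_1}+\dfrac{(x_1-y_1)^2}{x_1}&\text{if }(x,y)\in D_2,\\[3mm]
f(x,y)&\text{otherwise.}
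\end{cases}
\]
The regions $D_1$ and $D_2$ meet only where $x_1=x_2=y_1=y_2$, and there both expressions are zero.

\begin{theorem}[Atamt\"urk and G\'omez \cite{AG}]
\label{thm:main}
\[
\conv(X)=\big\{(x,y,t)\in D\times\R : g(x,y)\le t\big\}.
\]
\end{theorem}

Section~\ref{sec:valid} gives linear lower bounds on $t$. Section~\ref{sec:hull} shows that, up to symmetry, at each point of $D$ one of these bounds equals $g$ and is attained.

\subsection{Valid inequalities for $X$}
\label{sec:valid}

\begin{proposition}
\label{prop:valid}
For $0\le\beta\le\alpha\le1$, every point of $\conv(X)$ satisfies
\begin{equation}
\label{eq:cut}
\ell_{\alpha\beta}(x,y):=2\alpha(y_1-x_2)-\alpha^2(x_1-x_2)+2\beta(x_2-y_2)-\beta^2x_2\ \le\ t.
\end{equation}
\end{proposition}

\begin{proof}
The inequality is linear, so it suffices to check it on $X$. There $x_i=0$ forces $y_i=0$, and substitution gives
\begin{equation}
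\label{eq:slack}
(y_1-y_2)^2-\ell_{\alpha\beta}(x,y)=
\begin{cases}
0&\text{if }x=(0,0),\\
(y_1-\alpha)^2&\text{if }x=(1,0),\\
(y_1-y_2-\beta)^2+2(\alpha-\beta)(1-y_1)&\text{if }x=(1,1),\\
y_2^2+2\beta y_2+(\alpha-\beta)(2-\alpha-\beta)&\text{if }x=(0,1).
\end{cases}
\end{equation}
Every term on the right is nonnegative.
\end{proof}

\subsection{Convex hull of $X$}
\label{sec:hull}

The next two lemmas establish the following property of a point $(x,y)\in D$:
\begin{equation}
\label{eq:star}
\tag{$*$}
g(x,y)=\ell_{\alpha\beta}(x,y)\text{ for some }0\le\beta\le\alpha\le1,
\ \text{ and }\ \big(x,y,g(x,y)\big)\in\conv(X).
\end{equation}
Since $X$ contains the origin, $\conv(X)$ contains every nonnegative combination of points of $X$ whose total weight is at most one.

\begin{lemma}
\label{lem:one}
Property \eqref{eq:star} holds if $(x,y)\in D_1$.
\end{lemma}

\begin{proof}
Let $\alpha=1-(x_1-y_1)/(x_1-x_2)$ and $\beta=(x_2-y_2)/x_2$. Since $0\le y_2\le x_2\le y_1\le x_1$, both numbers lie in $[0,1]$ and satisfy
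\[
y_1-x_2=\alpha(x_1-x_2),\qquad x_2-y_2=\beta x_2,
\]
even if a denominator is zero. If a denominator is zero, then $\alpha=1$ or $\beta=0$. If not, dividing the second inequality defining $D_1$ by $x_2(x_1-x_2)$ gives $1-\alpha\le1-\beta$. In either case $\beta\le\alpha$. The two displayed equations show that $g(x,y)$ and $\ell_{\alpha\beta}(x,y)$ both equal $\alpha^2(x_1-x_2)+\beta^2x_2$, and that
\begin{equation}
\label{eq:comb1}
\big(x,y,g(x,y)\big)=x_2\,(1,1,1,1-\beta,\beta^2)+(x_1-x_2)\,(1,0,\alpha,0,\alpha^2).
\end{equation}
Both points on the right belong to $X$, and the total weight is $x_1\le1$.
\end{proof}

\begin{lemma}
\label{lem:two}
Property \eqref{eq:star} holds if $(x,y)\in D\setminus(D_1\cup D_2)$ and $y_1\ge y_2$.
\end{lemma}

\begin{proof}
Let $\alpha=\beta=(y_1-y_2)/x_1\in[0,1]$. Then $y_1=y_2+\alpha x_1$, and
\[
\ell_{\alpha\alpha}(x,y)=2\alpha(y_1-y_2)-\alpha^2x_1=\alpha^2x_1=g(x,y).
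\]
Let $m=\min\{x_1,x_2\}$. We claim that $y_2+\alpha m\le m$. If $y_1\le m$, this follows from $y_2+\alpha m\le y_1$. Otherwise $m=x_2<y_1\le x_1$, so the second inequality defining $D_1$ must fail. Its failure reads $x_1y_2+(y_1-y_2)x_2<x_1x_2$, and division by $x_1$ proves the claim.

By the claim, $w=y_2/m$ satisfies $y_2=wm$ and $w+\alpha\le1$, even if $m=0$. Hence
\begin{equation}
\label{eq:comb2}
\begin{split}
\big(x,y,\alpha^2x_1\big)={}&m\,(1,1,w+\alpha,w,\alpha^2)\\
&+(x_1-m)\,(1,0,\alpha,0,\alpha^2)+(x_2-m)\,(0,1,0,0,0).
\end{split}
\end{equation}
The three points on the right belong to $X$, and the total weight is $\max\{x_1,x_2\}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both sets lie in $D\times\R$ and are unchanged when the indices $1$ and $2$ are exchanged. We may therefore fix a point $(x,y)$ covered by Lemma~\ref{lem:one} or Lemma~\ref{lem:two}, so that \eqref{eq:star} holds. If $(x,y,t)\in\conv(X)$, then $t\ge\ell_{\alpha\beta}(x,y)=g(x,y)$ by Proposition~\ref{prop:valid}. Conversely, $(x,y,g(x,y))$ belongs to $\conv(X)$, and increasing the last coordinate preserves membership.
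\end{proof}

\begin{remark}
The two combinations explain the pieces of $g$. For $y_1\ge y_2$, combination \eqref{eq:comb2} spreads the difference $y_1-y_2$ evenly over the points whose first indicator is one. This is possible as long as $w+\alpha\le1$. Beyond that threshold, \eqref{eq:comb1} holds the third coordinate of the first point at its bound $1$ and moves the excess to the second point.
\end{remark}

\begin{remark}
Convexity of $g$ is a consequence of the proof and was not used in it. The proof also shows that $\conv(X)$ is described by the constraints of $D$, the inequalities \eqref{eq:cut}, and their images under the exchange of indices. The two lemmas give a most violated inequality in closed form at every point of $D$, including points with $x_1x_2=0$.
\end{remark}

\section{Extensions to other sets with two indicator variables}
\label{sec:ext}

\subsection{The unbounded relaxation}

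Let $X_U$ be obtained from $X$ by replacing $y_i\le x_i$ with $y_i(1-x_i)=0$ for $i=1,2$. The same identities give the other convex hull theorem of Atamt\"urk and G\'omez \cite[Theorem 1]{AG}. We state it with a closure, as in \cite{AGH}. The closure is needed, since $(0,0,1,1,0)$ satisfies $f(x,y)\le t$ but is not in $\conv(X_U)$.

\begin{proposition}
$\cl\conv(X_U)=\big\{(x,y,t)\in[0,1]^2\times\R_+^2\times\R : f(x,y)\le t\big\}$.
\end{proposition}

\begin{proof}
By symmetry it suffices to consider points with $y_1\ge y_2$. For $\alpha=\beta\ge0$, the right side of \eqref{eq:slack} is nonnegative without upper bounds on $y$ or $\alpha$. Thus $2\alpha(y_1-y_2)-\alpha^2x_1\le t$ on $\cl\conv(X_U)$, and the supremum over $\alpha\ge0$ gives $f(x,y)\le t$.

Conversely, let $f(x,y)\le t$. If $x_1,x_2>0$, then \eqref{eq:comb2}, with $\alpha$, $m$ and $w$ defined as before, is a combination of points of $X_U$, so $(x,y,t)\in\conv(X_U)$. Otherwise, raise the zero entries of $x$ to $\epsilon>0$, which does not increase $f$, and let $\epsilon\to0$.
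\end{proof}

\subsection{General convex functions}

Let $h:\R\to\R$ be convex. After a translation of $t$ we may assume that $h(0)=0$. Let $X^h$ be obtained from $X$ by replacing $(y_1-y_2)^2$ with $h(y_1-y_2)$. Write $p(u,v)=v\,h(u/v)$, so that $p(0,0)=0$, and define on $D$
\[
g^h(x,y)=\begin{cases}
p(y_1-x_2,\,x_1-x_2)+p(x_2-y_2,\,x_2)&\text{on }D_1,\\
p(x_1-y_2,\,x_2-x_1)+p(y_1-x_1,\,x_1)&\text{on }D_2,\\
p(y_1-y_2,\,x_1)&\text{elsewhere, if }y_1\ge y_2,\\
p(y_1-y_2,\,x_2)&\text{elsewhere, if }y_1\le y_2.
\end{cases}
\]

\begin{theorem}
$\conv(X^h)=\big\{(x,y,t)\in D\times\R : g^h(x,y)\le t\big\}$.
\end{theorem}

\begin{proof}
Let $h'$ be the right derivative of $h$, and let $T_s(u)=h(s)+h'(s)(u-s)$. By convexity, $h'$ is nondecreasing and $T_s\le h$ for every $s$. For $0\le\beta\le\alpha\le1$ put
\[
\ell^h_{\alpha\beta}(x,y)=h'(\alpha)(y_1-x_2)+T_\alpha(0)(x_1-x_2)+h'(\beta)(x_2-y_2)+T_\beta(0)x_2.
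\]
On $X^h$ we have
\[
\ell^h_{\alpha\beta}(x,y)=\begin{cases}
0&\text{if }x=(0,0),\\
T_\alpha(y_1)&\text{if }x=(1,0),\\
T_\beta(y_1-y_2)-\big(h'(\alpha)-h'(\beta)\big)(1-y_1)&\text{if }x=(1,1),\\
T_\beta(1)-T_\alpha(1)-h'(\beta)y_2&\text{if }x=(0,1).
\end{cases}
\]
The first three values are at most $h(y_1-y_2)$. So is the fourth, because
\[
T_\beta(1)=T_\beta(\alpha)+h'(\beta)(1-\alpha)\le h(\alpha)+h'(\alpha)(1-\alpha)=T_\alpha(1)
\]
and $-h'(\beta)y_2\le-h'(0)y_2=T_0(-y_2)\le h(-y_2)$. Hence $\ell^h_{\alpha\beta}(x,y)\le t$ on $\conv(X^h)$.

Exchanging the indices replaces $h(u)$ with the convex function $h(-u)$, so it again suffices to treat the points of Lemmas~\ref{lem:one} and~\ref{lem:two}. Choose $\alpha$ and $\beta$ as in their proofs. Then $\ell^h_{\alpha\beta}(x,y)$ and $g^h(x,y)$ both equal $(x_1-x_2)h(\alpha)+x_2h(\beta)$ in the first case, and $x_1h(\alpha)$ in the second. With $h(\alpha)$ and $h(\beta)$ in place of $\alpha^2$ and $\beta^2$, the combinations \eqref{eq:comb1} and \eqref{eq:comb2} show that $(x,y,g^h(x,y))\in\conv(X^h)$. The proof ends as for Theorem~\ref{thm:main}.
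\end{proof}

\section{Conclusions}
\label{sec:concl}

The description of $\conv(X)$ due to Atamt\"urk and G\'omez follows from matching a linear lower bound with an explicit convex combination at each point of the domain. The regions, the weights, and the $(x,y)$-coordinates of the points being combined do not depend on the function applied to $y_1-y_2$. As a result, the same four-piece description holds for every convex function of the difference.

\end{document}
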